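# How Negative Can the Data Bias Be? Limits of the Information-Geometric Decomposition of Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler generalization error splits into model error, data bias and variance. The data bias is non-negative on e-flat models, and Kim asked when it becomes negative elsewhere. We study this question on finite sample spaces. First, we determine exactly the worst-case data bias that a model forces on accurate learners: it is minus the largest variance among tied m-projections. It vanishes if and only if every geometric mean of two models is dominated pointwise by a member of the closed model. Second, hidden variables force the most negative value possible. For a restricted Boltzmann machine with $N$ visible units and one hidden unit, every learner with worst-case data error $o(N)$ has data bias $-(1-o(1))N\log 2$ on some distribution, whatever the sample size. The bound extends to $o(N)$ hidden units. Third, we construct a nowhere flat model on four outcomes for which maximum likelihood has non-negative data bias on every distribution once the sample is large. The large-sample sign of the data bias therefore cannot certify e-flatness.

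**Keywords:** generalization error; information geometry; bias–variance decomposition; restricted Boltzmann machine; Chebyshev set; mean curvature.

## 1 Introduction

A decomposition of the generalization error (GE) is most useful when each term can be read as a cost. Let $P$ be the data distribution, $Q^m$ the model trained on dataset $m$, $Q^0$ a best approximation of $P$ in the model class, and $\bar Q\propto\exp\langle\log Q^m\rangle_m$ the e-mixture of the trained models. Refining the two-term tradeoff of [2], Kim [1] wrote

$$
\langle D_{\rm KL}(P\|Q^m)\rangle_m=\underbrace{D_{\rm KL}(P\|Q^0)}_{\rm ME}+\underbrace{D_{\rm KL}(P\|\bar Q)-{\rm ME}}_{\rm Bias}+\underbrace{\langle D_{\rm KL}(\bar Q\|Q^m)\rangle_m}_{\rm Var}.\tag{1}
$$

On an e-flat model the data bias equals $D_{\rm KL}(Q^0\|\bar Q)\ge0$. Kim observed that this guarantee is lost for hidden-variable and other curved models, and proposed the sign of the bias as a test of e-flatness. He left open whether every non-affine constraint produces negativity, and whether the bias can be given a quantitative geometric meaning.

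Negativity is easy to produce with a bad learner. If the e-mixture of two models lies outside the closed model class, take it as $P$ and return one of the two at random. The substantial questions concern good learners:

- **(Q1)** How much negative bias does a model force on *every* accurate learner?
- **(Q2)** Does maximum likelihood reveal every curved model through a negative bias?

Several earlier results bear on these questions. The variance term of (1) goes back to Heskes [3]. Brown and Ali [4] isolated the corresponding bias term in supervised learning and noted that it can be negative. The Pythagorean inequality of Csiszár and Matúš [5] gives non-negativity for log-convex models. The link between convexity and unique projections is the Bunt–Motzkin theorem. Its Bregman versions are surveyed by Bauschke, Macklem and Wang, who ask for a description of the sets with unique right Kullback–Leibler projections [6, §3]. Non-unique projections are also known to slow learning [7] and to obstruct continuous approximation [8]. Our use of a fixed-point theorem against an arbitrary learner is in the spirit of lower bounds for replicability [9]. To our knowledge, none of these works determines the size of the unavoidable bias. We prove three results.

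**(i) An exact formula.** As the required accuracy tends to zero, the best attainable worst-case bias tends to $-V(\mathcal M)$, an explicit invariant of the model (Theorem 1). The criterion for $V(\mathcal M)=0$ answers the question of [6] for subsets of the probability simplex.

**(ii) An optimal bound for hidden variables.** Every restricted Boltzmann machine (RBM) with at least one hidden unit and fewer parameters than the simplex has $V>0$ (Proposition 1). With $o(N)$ hidden units, every sufficiently accurate learner has bias $-(1-o(1))N\log2$ somewhere (Theorem 2). No learner can have bias below $-N\log 2$.

**(iii) A curved model that the sign does not detect.** Near a smooth model, the bias of maximum likelihood responds to leading order only to the *trace* of the e-curvature (Proposition 3). We construct a nowhere flat surface on which the bias is eventually non-negative for every $P$ (Theorem 3).

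Section 2 sets up notation. Sections 3, 4 and 5 prove (i), (ii) and (iii), and Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

Let $\Omega$ be a finite set, $\Delta$ its probability simplex, $\Delta^\circ$ the set of strictly positive distributions, and $U$ the uniform distribution. For a signed measure $\nu$, write $\nu[f]=\sum_v\nu(v)f(v)$. Inequalities between functions are pointwise.

A *model* is a non-empty set $\mathcal M\subset\Delta^\circ$, with closure $\overline{\mathcal M}$. Put

$$h(P)=\inf_{Q\in\mathcal M}P[-\log Q].$$

This function is finite, concave and upper semicontinuous on a polytope, hence continuous. The model error is ${\rm ME}=h(P)-H(P)$, where $H$ is entropy.

For $P\in\Delta^\circ$, let $\Pi(P)$ be the set of minimizers in $\overline{\mathcal M}$, that is, the set of m-projections. It is a non-empty compact subset of $\Delta^\circ$. Compactness gives the following fact.

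**(C)** If $P_n\to P\in\Delta^\circ$, $Q_n\in\overline{\mathcal M}$ and $P_n[-\log Q_n]-h(P_n)\to0$, then every limit point of $(Q_n)$ lies in $\Pi(P)$.

### 2.2 Learners and their error components

A *learner* consists of a sample size $D$ and a rule sending $D$ independent samples to some $Q^m\in\mathcal M$. The rule may be randomized, provided $\log Q^m$ is integrable for each dataset. Define

$$\ell_P=\langle-\log Q^m\rangle_m,\qquad F(x)=-\log\sum_v e^{-x(v)}.$$

The vector $\ell_P$ is a polynomial in $P$. The function $F$ is increasing and satisfies $F(x+c)=F(x)+c$ for constants $c$. Since $\log\bar Q=F(\ell_P)-\ell_P$, the data error ${\rm DE}={\rm GE}-{\rm ME}$ and the terms of (1) are

$$
{\rm DE}(P)=P[\ell_P]-h(P)\ge0,\qquad {\rm Var}(P)=F(\ell_P),\qquad {\rm Bias}={\rm DE}-{\rm Var}.\tag{2}
$$

A learner is *$\delta$-accurate* if ${\rm DE}(P)\le\delta$ for all $P\in\Delta$. The best guarantee on the bias at this accuracy is

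$$\beta(\delta)=\sup_{\delta\text{-accurate learners}}\ \min_{P\in\Delta}{\rm Bias}(P).$$

The supremum includes all sample sizes.

## 3 The unavoidable data bias of a model

### 3.1 Statement and proof

For $P\in\Delta^\circ$, let $\mathcal C(P)$ be the convex hull of $\{-\log Q:Q\in\Pi(P)\}$, and set

$$V(P)=\max_{x\in\mathcal C(P)}F(x),\qquad V(\mathcal M)=\sup_{P\in\Delta^\circ}V(P).$$

Thus $V(P)$ is the largest variance obtainable by choosing at random among exactly optimal fits of $P$. Gibbs' inequality gives $V(P)\le{\rm ME}(P)$, so $V(\mathcal M)$ is finite.

**Theorem 1 (Unavoidable data bias).** *Let $\mathcal M$ be any model.*

*(a) For every $\delta$-accurate learner and every $P_0\in\Delta^\circ$,*

$$\min_P{\rm Bias}(P)\le-V(P_0)+\frac{\delta}{\min_vP_0(v)}.$$

*(b) There are $\delta$-accurate learners for every $\delta>0$, and*

$$\lim_{\delta\downarrow0}\beta(\delta)=-V(\mathcal M).$$

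*(c) The following are equivalent:*

1. *$V(\mathcal M)=0$.*
2. *$\Pi(P)$ is a single point for every $P\in\Delta^\circ$.*
3. *For all $Q,Q'\in\overline{\mathcal M}$ there is $R\in\overline{\mathcal M}$ with $R\ge\sqrt{QQ'}$.*

A learner can break a tie consistently at any one distribution. The next lemma shows that doing so only moves the problem to another distribution.

**Lemma 1.** *Let $P\mapsto\ell_P\in\mathbb R^\Omega$ be continuous on $\Delta$, with $P[\ell_P]\le h(P)+\delta$. Let $x$ be a convex combination of vectors $-\log Q$ with $Q\in\overline{\mathcal M}\cap\Delta^\circ$. Then $\ell_P\le x+\delta$ for some $P\in\Delta$.*

*Proof.* We use the standard existence argument for variational inequalities. Send $P$ to the Euclidean projection of $P+\ell_P-x$ onto $\Delta$. By Brouwer's theorem this map has a fixed point $P$. At that point, for every $P'\in\Delta$,

$$P'[\ell_P-x]\le P[\ell_P-x]\le\delta,$$

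where the last step uses $P[x]\ge h(P)$. Let $P'$ range over the point masses. ∎

*Proof of Theorem 1.* (a) Choose $x\in\mathcal C(P_0)$ with $F(x)=V(P_0)$, and take $P$ from Lemma 1. The function $x+\delta-\ell_P$ is non-negative. Its $P_0$-mean is at most $\delta$, because $P_0[\ell_P]\ge h(P_0)=P_0[x]$. Hence

$$\ell_P\ge x+\delta-\delta/\min_vP_0(v).$$

Apply $F$ and use (2).

(b) Part (a) gives $\limsup_{\delta\downarrow 0}\beta(\delta)\le-V(\mathcal M)$. For the converse, fix $\eta\in(0,1)$ and write $P^\eta=(1-\eta)P+\eta U$. By uniform continuity of $h$,

$$e(\eta):=\max_P\Big[\frac{h(P^\eta)}{1-\eta}-h(P)\Big]\to0\qquad(\eta\to0).$$

Given the empirical distribution $\hat P$, let the learner return some $Q\in\mathcal M$ with $\hat P^\eta[-\log Q]\le h(\hat P^\eta)+1/D$. For fixed $\eta$, the vectors $-\log Q$ are uniformly bounded.

Consider any sequence $D\to\infty$ and data distributions $P_D\to P$. Then $\hat P\to P$ in probability, so by (C) the distance from $\ell_{P_D}$ to $\mathcal C(P^\eta)$ tends to zero. Each $x\in\mathcal C(P^\eta)$ satisfies $F(x)\le V(\mathcal M)$. It also satisfies $P[x]\le h(P^\eta)/(1-\eta)$, since $x\ge0$. By compactness of $\Delta$,

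$$\limsup_{D\to\infty}\max_P{\rm Var}(P)\le V(\mathcal M),\qquad\limsup_{D\to\infty}\max_P{\rm DE}(P)\le e(\eta).$$

Choose $\eta$ with $e(\eta)<\delta$. The learner is then $\delta$-accurate for large $D$, and ${\rm Bias}\ge-{\rm Var}$ gives $\beta(\delta)\ge-V(\mathcal M)$.

(c) We have $F(-\log Q)=0$, while $\sum_v\sqrt{Q(v)Q'(v)}<1$ for $Q\ne Q'$. This proves that 1 and 2 are equivalent.

If $Q\ne Q'$ both lie in $\Pi(P)$, any distribution $R\ge\sqrt{QQ'}$ is strictly larger somewhere. Then $P[-\log R]<h(P)$, so $R\notin\overline{\mathcal M}$. Thus 3 implies 2.

Finally, assume 2. By (C), the map $P\mapsto-\log\Pi(P^\eta)$ is continuous, and it satisfies the hypothesis of Lemma 1 with $\delta=e(\eta)$. Letting $\eta\to0$ along a subsequence, we obtain for every $x$ as in that lemma

$$R\ge e^{-x}\quad\text{for some }R\in\overline{\mathcal M}.\tag{3}$$

This gives 3 for $Q,Q'\in\mathcal M$, and taking limits gives it on $\overline{\mathcal M}$. ∎

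**Remark (Models with $V=0$).** Condition 3 holds for e-convex models, by normalizing $\sqrt{QQ'}$. It holds for m-convex models, by taking $R=(Q+Q')/2$. It also holds for fully observed Bayesian networks on a fixed graph, by normalizing the geometric mean of each conditional distribution. The last two classes are generally not e-flat.

### 3.2 Hidden variables force negativity

Let ${\rm Mix}_{N,K}$ be the set of mixtures of $K$ strictly positive product distributions on $\{0,1\}^N$. Let ${\rm RBM}_{N,M}$ consist of the distributions

$$Q(v)\propto e^{a\cdot v}\prod_{j=1}^M(1+e^{w_j\cdot v+c_j}).$$

Then ${\rm Mix}_{N,2}={\rm RBM}_{N,1}\subset{\rm RBM}_{N,M}\subset{\rm Mix}_{N,2^M}$ for $M\ge1$.

**Proposition 1.** *We have $V({\rm RBM}_{N,M})>0$ if $M\ge1$ and $(N+1)(M+1)<2^N$. We have $V({\rm Mix}_{N,K})>0$ if $K\ge2$ and $(N+1)K<2^N$.*

*Proof.* In both cases $\overline{\mathcal M}$ is semialgebraic of dimension $d<2^N-1$. It contains $(1-t)U+t\mathbf 1_w$ for every point mass $\mathbf 1_w$. The geometric mean of these distributions over $w\sim\rho\in\Delta$ is $U+t(\rho-U)+O(t^2)$.

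Suppose $V=0$. By (3), this mean is dominated by some $R_t\in\overline{\mathcal M}$. Comparing total masses gives $R_t=U+t(\rho-U)+O(t^2)$. Hence the frontier of

$$\{(t,(Q-U)/t):t>0,\ Q\in\overline{\mathcal M}\}$$

contains $\{0\}\times(\Delta-U)$. The displayed set has dimension $d+1$, and the frontier of a semialgebraic set has strictly smaller dimension [10, Prop. 2.8.13]. So $2^N-1\le d$, a contradiction. ∎

## 4 An extremal model: the restricted Boltzmann machine

### 4.1 Statement and setup

Any model on $\{0,1\}^N$ that contains $U$ satisfies ${\rm Bias}\ge-{\rm ME}\ge-N\log2$. For RBMs this trivial bound cannot be improved to leading order.

**Theorem 2 (Maximally negative bias).** *There are absolute constants $c,A_0$ with the following property. Let $A\ge A_0$ and $M\ge1$ be integers, let $N\ge A^3M$, and suppose*

$${\rm RBM}_{N,M}\subset\mathcal M\subset{\rm Mix}_{N,2^M}.$$

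*For every $Ne^{-A^3M}$-accurate learner, of any sample size, there is $P$ with*

$${\rm Bias}(P)\le-(\log2-c/A)N.$$

At this $P$ we necessarily have ${\rm ME}\ge(\log2-c/A)N$ and $D_{\rm KL}(P\|\bar Q)\le cN/A$. Every trained model is then almost as bad as the uniform distribution, while their e-mixture has small error per spin.

Letting $A\to\infty$ slowly gives $V(\mathcal M)=(1-o(1))N\log2$ whenever $M=o(N)$. For fixed $M$, the accuracy needed is only ${\rm DE}=o(N)$.

In the proof, $A$ is large and all implied constants are absolute. Set

$$k=AM,\qquad\eta=e^{-A^2k},\qquad\xi=4^k\eta,\qquad L=(A^2-3)k.$$

Let $b$ be the largest multiple of 4 with $kb\le N$. Form $k$ blocks of $b$ spins. Fewer than $4k\le4N/A^2$ spins are left over.

Define $P_0$ by drawing $s\in\{0,1\}^k$ uniformly, setting all spins of block $l$ to $s_l$, and filling the leftover spins independently and uniformly. Put

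$$h_0=(N-Mb+M)\log2.$$

Say that $v$ is *near* $s$ if, in each block $l$, at most half of its spins differ from $s_l$. Let $T=T(v,s)$ be the set of these differing spins. Every $v$ is near some $s$.

### 4.2 Structure of nearly optimal fits

**Lemma 2.** *Every $Q\in{\rm Mix}_{N,2^M}$ satisfies $P_0[-\log Q]\ge h_0$. Suppose that $P_0[-\log Q]\le h_0+(b-1)\xi$. Then for each $s$ there is a set $\Lambda(s)$ of block spins, with $(M-2^{-k})b\le|\Lambda(s)|\le Mb$, such that every $v$ near $s$ satisfies*

$$-\log Q(v)\ge(\log2-O(1/A))N+L\min\{|T\cap\Lambda(s)|,\,b/4\}.\tag{4}$$

*Proof.* Write $Q=\sum_jq_jQ_j$ with $2^M$ positive weights. Let $Q'$ be its marginal on the blocks. Gibbs' inequality for the leftover spins gives

$$P_0[-\log Q]\ge P_0[-\log Q']+(N-kb)\log2.$$

Draw $s$ uniformly, and draw $j$ from its posterior under $Q'$ given the block configuration that repeats $s$. Let $\pi$ be the law of $j$, and $R_j$ the law of $s$ given $j$, with marginals $R_{j,l}$. Define

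$$t_j=\sum_lH(R_{j,l})-H(R_j),\qquad d_{ji}=D_{\rm KL}(R_{j,l}\|Q_{j,i}),\qquad d_j=\sum_id_{ji},$$

where spin $i$ lies in block $l$ and $Q_{j,i}$ is its law under $Q_j$. Bayes' rule gives

$$P_0[-\log Q']=I(s;j)+D_{\rm KL}(\pi\|q)+\sum_j\pi_j\big[bH(R_j)+bt_j+d_j\big].$$

Since $\sum_j\pi_jH(R_j)=k\log2-I(s;j)$, it follows that

$$P_0[-\log Q]-h_0\ge(b-1)\big[(M\log2-H(\pi))+H(j|s)\big]+\sum_j\pi_j(bt_j+d_j).\tag{5}$$

All terms on the right are non-negative, which proves the first claim. Now assume that the left side is at most $(b-1)\xi$, and note that $\xi\le2^{-20k}$.

*The components partition the cube evenly.* Let $j(s)$ be a most probable component given $s$, and let $B_j=\{s:j(s)=j\}$. Then $\Pr(j\ne j(s))\le H(j|s)\le\xi$, so

$$\|\pi_jR_j-2^{-k}\mathbf 1_{B_j}\|_1\le\xi.$$

Pinsker's inequality and (5) give $|\pi_j-2^{-M}|\le\sqrt\xi$. As $|B_j|$ is an integer, it equals $2^{k-M}$. With $\xi'=2^{M+1}\xi$ we obtain

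$$\|R_j-{\rm Unif}(B_j)\|_1\le\xi',\qquad t_j\le\xi',\qquad d_j\le b\xi'.\tag{6}$$

*Each $B_j$ is a subcube.* Otherwise there are a coordinate $l$, non-constant on $B_j$, and a point of $B_j$ whose $l$-th flip $s'$ lies outside $B_j$. Under ${\rm Unif}(B_j)$, the point $s'$ has probability zero. The product of the marginals of $s_l$ and $s_{-l}$ gives it probability at least $2^{-2k}$. Under $R_j$ these two probabilities therefore differ by at least $2^{-2k}-3\xi'$. But $I_{R_j}(s_l;s_{-l})\le t_j$, so by Pinsker's inequality they differ by at most $\sqrt{\xi'}$, a contradiction. Thus $B_j$ fixes exactly $M$ blocks.

*The fixed blocks are enforced.* Call a spin in a fixed block *locked* if $Q_j$ gives the opposite of the fixed value probability at most $e^{-L}$. By (6), all but $2^{-k}b$ spins have $d_{ji}\le2^k\xi'$. For such a spin in a fixed block, let $r$ and $p$ be the probabilities of the opposite value under $R_j$ and $Q_j$. Then $r\le\xi'$ and $(\sqrt p-\sqrt r)^2\le d_{ji}$, so

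$$p\le2r+2d_{ji}\le2^{4k}\eta\le e^{-L}.$$

Hence the spin is locked. Let $\Lambda(s)$ be the set of locked spins of component $j(s)$.

*The other blocks are almost uniform.* At a spin outside the fixed blocks, either value has $Q_j$-probability at most $\frac12+\xi'+\sqrt{d_{ji}}$. By (6) and Cauchy–Schwarz, these block spins together contribute to $Q_j(v)$ a factor of at most

$$2^{-(k-M)b}e^{4N\sqrt{\xi'}}\le e^{-(\log2-O(1/A))N}.$$

Now let $v$ be near $s$. It violates $|T\cap\Lambda(s)|$ locked spins of component $j(s)$. Every other component fixes some block $l$ to $1-s_l$, so $v$ violates at least $b/2-2^{-k}b\ge b/4$ of its locked spins. Each violation costs a further factor $e^{-L}$. Since $Q\le\max_jQ_j$, (4) follows. ∎

### 4.3 Proof of the lower bound

*Proof of Theorem 2.* For each set $J$ of $M$ blocks, define $Q_J$ as follows. Each block in $J$ copies its own fair hidden bit, with independent errors of probability $\eta$. All other spins are uniform. Then $Q_J\in{\rm RBM}_{N,M}$.

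Let $x$ be the average of $-\log Q_J$ over $J$. A given block belongs to $J$ with probability $1/A$, so $x(v)\le h_0+2\eta N+Ak|T|$ for $v$ near $s$. The learner is $\eta N$-accurate, so Lemma 1 provides $P$ such that

$$\ell_P(v)\le h_0+3\eta N+Ak|T|\qquad\text{whenever }v\text{ is near }s.\tag{7}$$

From now on, $Q^m$ is trained on data from this $P$.

By (7) with $T=\emptyset$, the non-negative variable $P_0[-\log Q^m]-h_0$ has mean at most $3\eta N$. Since $3\cdot2^k\eta N\le(b-1)\xi$, Markov's inequality shows that Lemma 2 applies to $Q^m$ with probability at least $1-2^{-k}$. Let $\Lambda^m(s)$ be the resulting set, taken to be empty when the lemma does not apply. As $-\log Q^m\ge0$ always,

$$\ell_P(v)\ge(\log2-O(1/A))N+L\big\langle\min\{|T\cap\Lambda^m(s)|,\,b/4\}\big\rangle_m.\tag{8}$$

Fix $s$ and put $a_i=\Pr(i\in\Lambda^m(s))$. We show that the learner must spread its locked spins over almost all positions. The size bound in Lemma 2 gives

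$$\sum_ia_i\ge(1-2^{1-k})\,kb/A.\tag{9}$$

On the other hand, every set $T$ of $b/4$ block spins arises from some $v$ near $s$. Compare (7) with (8), using $h_0+3\eta N\le2kb$. The average of $a_i$ over any such $T$ is at most

$$\bar a:=\frac{A+8}{A^2-3}=\frac1A+O(A^{-2}).$$

Therefore fewer than $b/4$ spins have $a_i>\bar a$, and together they contribute at most $\bar ab/4$. If $n_0$ block spins have $a_i<1/(2A)$, then

$$\sum_ia_i\le\bar ab/4+\bar a(kb-n_0)+n_0/(2A).$$

Together with (9) and $k\ge A$, this yields $n_0=O(N/A)$.

For $0\le n\le Mb$ we have $\min\{n,b/4\}\ge n/(4M)$. Since $L/(8AM)\ge A$, inequality (8) gives

$$\ell_P(v)\ge(\log2-O(1/A))N+A\,\big|\{i\in T:a_i\ge1/(2A)\}\big|.$$

Summing over $v$ near $s$, and then over the $2^k$ values of $s$,

$$\sum_ve^{-\ell_P(v)}\le e^{-(\log2-O(1/A))N}\;2^{5k+O(N/A)}\,(1+e^{-A})^N.$$

Thus ${\rm Var}(P)\ge(\log2-O(1/A))N$. Finally, ${\rm Bias}(P)\le\eta N-{\rm Var}(P)$ by (2). ∎

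### 4.4 The accuracy requirement

Over the class of models in Theorem 2, an accuracy exponentially small in $M$ is needed.

**Proposition 2.** *For $K\ge2$, the model ${\rm Mix}_{N,K}$ has an $(N+3)/K$-accurate learner with ${\rm Bias}\ge-\log K$ everywhere.*

*Proof.* Let $\mathcal M'=\{Q\in{\rm Mix}_{N,K}:Q\ge U/K\}$. Every learner with values in $\mathcal M'$ has ${\rm Var}\le\log K$.

Given $P$ and a mixture $Q$, some component has posterior probability at most $1/K$ on average under $P$. Replace that component by $U$. Jensen's inequality with the old posterior shows that $P[-\log Q]$ increases by at most $(N\log2)/K$. Mixing in $U$ with weight $1/K$ adds no component, costs at most $2/K$ more, and gives a member of $\mathcal M'$. A $1/K$-accurate learner for $\mathcal M'$, which exists by Theorem 1(b), therefore suffices. ∎

## 5 Curvature that the sign of the bias does not detect

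### 5.1 The role of the mean curvature

We now turn to maximum likelihood in a smooth model $\{Q_\theta:\theta\in\Theta\}\subset\Delta^\circ$. Here $\Theta\subset\mathbb R^d$ is compact, the parametrization is injective, and the Fisher matrix $g$ is positive definite. Write $S=\nabla\log Q_\theta$ for the score and $\hat\theta$ for the estimator.

A signed measure $\nu$ is *normal* at $\theta$ if $\nu[1]=0$ and $\nu[S]=0$. The e-curvature in this direction is $\Gamma_\nu=\nu[\nabla^2\log Q_\theta]$ [11]. An e-flat model has $\Gamma_\nu=0$ for every normal $\nu$. Call the model *e-minimal* at $\theta$ if ${\rm tr}(g^{-1}\Gamma_\nu)=0$ for every normal $\nu$.

Let $Q^0=Q_{\theta^0}$ be an m-projection of $P$, and put $\nu=P-Q^0$. Since $\nu[1]=0$,

$${\rm Bias}(P)=D_{\rm KL}(Q^0\|\bar Q)+\langle G(\hat\theta)\rangle_m,\qquad G(\theta)=\nu[\log Q^0-\log Q_\theta].\tag{10}$$

The next statement applies the classical sandwich expansion [12] to this identity.

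**Proposition 3.** *Suppose that $\theta^0$ is interior, is the unique minimizer of $P[-\log Q_\theta]$, and has positive definite Hessian $J=g-\Gamma_\nu$. With $\Sigma=g+\nu[SS^\top]$,*

$$\lim_{D\to\infty}D\cdot{\rm Bias}(P)=-\tfrac12{\rm tr}(\Gamma_\nu J^{-1}\Sigma J^{-1}).\tag{11}$$

*Consequently, if the model is not e-minimal at some interior point, then some $P$ has negative bias for all large $D$.*

*Proof.* The implicit function theorem and compactness give

$$\hat\theta-\theta^0=J^{-1}\hat P[S]+O(\|\hat P-P\|^2).$$

This vector has mean $O(1/D)$ and second moment $J^{-1}\Sigma J^{-1}/D+o(1/D)$. The first term of (10) is therefore $O(D^{-2})$. The expansion $G(\theta^0+z)=-\frac12z^\top\Gamma_\nu z+O(|z|^3)$ then gives (11).

For the last claim, take $P=Q_\theta+t\nu$ with $\nu$ normal and $t$ small. The hypotheses hold with $\theta^0=\theta$, and the limit is $-\frac t2{\rm tr}(g^{-1}\Gamma_\nu)+O(t^2)$. Choose the sign of $t$ to make it negative. ∎

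For $d=1$, e-minimal means e-flat, so every curved one-parameter model is detected. An undetected curved model needs at least two parameters and hence at least four outcomes. These suffice.

**Theorem 3 (An undetected curved model).** *There is a real-analytic model on four outcomes, with a two-dimensional compact convex parameter set, such that:*

1. *$\Gamma_\nu$ has rank two at every point, for every non-zero normal $\nu$.*
2. *The maximum likelihood estimate is always unique.*
3. *For every $P\in\Delta$, its data bias is non-negative for all sufficiently large $D$.*

### 5.2 Construction of the model

Under a base distribution $Q_*$, let $(X,Y)$ take the values $\pm\sqrt{5/8}\,(2,2)$ with probability $1/10$ each, and $\pm\sqrt{5/8}\,(1,-1)$ with probability $2/5$ each. Put $Z=XY$. The functions $1,X,Y,Z$ are orthogonal, and

$$\mathbb EX^2=\mathbb EY^2=1,\qquad\mathbb EX^2Y^2=\tfrac{25}{16},\qquad\mathbb EX^3Y=\mathbb EXY^3=\tfrac{15}{16}.$$

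Consider

$$Q_\theta\propto Q_*\exp\big(\theta_1X+\theta_2Y-\gamma u(\theta)Z\big).$$

Subscripts on $u$ denote derivatives. A normal $\nu$ satisfies $\nu[X]=\gamma u_1\nu[Z]$ and $\nu[Y]=\gamma u_2\nu[Z]$. It is therefore determined by $\nu[Z]$, and $\Gamma_\nu=-\gamma\,\nu[Z]\,\nabla^2u$.

We make the model e-minimal by solving

$$g_{22}u_{11}-2g_{12}u_{12}+g_{11}u_{22}=0,\qquad u(0,\theta_2)=0,\quad u_1(0,\theta_2)=\theta_2+\tfrac3{32}\theta_2^3.\tag{12}$$

The matrix $g$ is the covariance of $(X-\gamma u_1Z,\,Y-\gamma u_2Z)$ under $Q_\theta$. It is analytic in $(\theta,\gamma,u,\nabla u)$ and equals $I$ at the origin. The Cauchy–Kovalevskaya theorem gives a unique local solution analytic in $(\theta,\gamma)$. By uniqueness and the symmetry $(X,Y)\mapsto(-X,-Y)$, the solution is even in $\theta$. Its quadratic part is $\theta_1\theta_2$ for every small $\gamma$.

At $\gamma=0$, the fourth cumulants give

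$$g_{12}=\tfrac9{16}\theta_1\theta_2+\tfrac{15}{32}(\theta_1^2+\theta_2^2)+O(|\theta|^4).$$

Comparing quadratic terms in (12), we obtain the power series

$$u=\theta_1\theta_2+\tfrac3{32}(\theta_1^3\theta_2+\theta_1\theta_2^3)+\tfrac{15}{32}\theta_1^2\theta_2^2+O(\gamma|\theta|^4+|\theta|^6).\tag{13}$$

Take $r>0$ small, set $\gamma=r^2$, and work in $[-2r,2r]^2$. Property 1 follows from (13).

The boundary of $\Theta$ needs care. An estimator confined to a boundary curve behaves as in a one-parameter model, where curvature is always detected. We therefore choose boundary curves whose tangents $e$ satisfy

$$e^\top\nabla^2u\,e=0.\tag{14}$$

For a nearly horizontal curve $\theta_2=f(\theta_1)$, this is the differential equation $u_{11}+2u_{12}f'+u_{22}f'^2=0$. By (13), its small root and the resulting second derivative are

$$f'=-\tfrac9{32}\theta_1\theta_2-\tfrac{15}{32}\theta_2^2+O(r^4),\qquad f''=-\tfrac9{32}\theta_2+O(r^3).$$

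The solution through $(0,r)$ thus has $f''<0$, and the solution through $(0,-r)$ has $f''>0$. Exchanging the coordinates gives two nearly vertical curves through $(\pm r,0)$.

Let $\Theta$ be the region bounded by the four curves. It is convex. Its sides have non-zero curvature, satisfy (14), and point within $O(r^2)$ of the coordinate directions.

### 5.3 Non-negativity of the bias

*Proof of Theorem 3.* The Hessian of $P[-\log Q_\theta]$ is $I+O(r)$, uniformly in $P\in\Delta$ and $\theta\in\Theta$. Its minimizer $\theta(P)$ over $\Theta$ is therefore unique and Lipschitz in $P$, with an absolute constant. This proves property 2.

Fix $P$. Put $\theta^0=\theta(P)$, $\nu=P-Q^0$ and $\tau=\nu[Z]$, and let $\lambda=-P[S]$ be the gradient of the cross-entropy at $\theta^0$. Then

$$G(\theta^0+z)=\lambda\cdot z+\gamma\tau\big[u(\theta^0+z)-u(\theta^0)-\nabla u(\theta^0)\cdot z\big],\tag{15}$$

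and $\lambda\cdot z\ge0$ whenever $\theta^0+z\in\Theta$. Also $S=(X,Y)+O(r)$. Hence for every unit vector $e$ within $O(r)$ of a coordinate direction,

$$|e\cdot S|\ge\tfrac12\quad\text{at all four outcomes}.\tag{16}$$

*Case 1: $\theta^0$ is interior.* Here $\nu$ is normal. If $\tau=0$, then $\nu=0$ and (10) is non-negative. Otherwise $\nu=\tau\big(Q_*Z/\mathbb EZ^2+O(r)\big)$, so $\nu[S_1S_2]=\tau(1+O(r))$. Moreover,

$$J^{-1}\Sigma J^{-1}=g^{-1}+g^{-1}\nu[SS^\top]g^{-1}+O(\gamma|\tau|).$$

By (12), the term $g^{-1}$ contributes exactly zero to (11). The remaining terms and (13) give

$$\lim_{D\to\infty} D\cdot{\rm Bias}(P)=\gamma\tau^2(1+O(r))>0.$$

*Case 2: $\theta^0$ is on the boundary and $\lambda=0$.* Let $W$ be a centered Gaussian vector with covariance $P[SS^\top]$. Expand the strongly convex empirical loss at scale $D^{-1/2}$, as in [13]. Then $\sqrt D(\hat\theta-\theta^0)$ converges in law to the minimizer $\zeta$ of $\frac12z^\top Jz-W\cdot z$ over the tangent cone of $\Theta$ at $\theta^0$. Moments converge too, by the Lipschitz bound.

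We have $J=I+O(r)$, and the cone is within angle $O(r^2)$ of a coordinate half-plane or quadrant. So $\zeta$ differs from the Euclidean projection of $W$ onto that set by $o(1)|W|$ as $r\to0$, uniformly in $P$. One coordinate of that projection is, up to sign, the positive part of $\pm W_i$. By (16), its mean has modulus at least $1/(2\sqrt{2\pi})$. Thus $|\mathbb E\zeta|\ge1/6$ for small $r$.

Since $\log\bar Q-\log Q^0=S\cdot\langle\hat\theta-\theta^0\rangle_m+O(1/D)$,

$$D\cdot D_{\rm KL}(Q^0\|\bar Q)\to\tfrac12(\mathbb E\zeta)^\top g\,\mathbb E\zeta\ge\tfrac1{100}.$$

By (15), $D|\langle G(\hat\theta)\rangle_m|=O(\gamma)$ with an absolute constant. So (10) is eventually positive.

*Case 3: $\lambda\ne0$.* It suffices to prove $\langle G(\hat\theta)\rangle_m\ge0$ for large $D$. Let

$$I_-=\inf\{D_{\rm KL}(P'\|P):G(\theta(P'))<0\}.$$

If $I_-=\infty$, negative values never occur. Otherwise it is enough to find $P''$ with

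$$G(\theta(P''))>0,\qquad D_{\rm KL}(P''\|P)<I_-.\tag{17}$$

Indeed, by the method of types [14, Ch. 11], negative values have probability at most $(D+1)^4e^{-DI_-}$. A suitable sequence of empirical distributions tending to $P''$ has probability $\exp(-D\,D_{\rm KL}(P''\|P)+o(D))$. Since $G$ is bounded and continuous, the positive contribution eventually dominates. We find $P''$ in two subcases.

Suppose first that $\lambda\cdot e>0$ for every unit vector $e$ in the tangent cone. By (15), there is $\rho>0$ such that $G(\theta)>0$ for $\theta\in\Theta$ with $0<|\theta-\theta^0|\le\rho$. Let $P'$ minimize $D_{\rm KL}(\cdot\|P)$ subject to $|\theta(P')-\theta^0|\ge\rho$. Then $0<D_{\rm KL}(P'\|P)\le I_-$. Some $P''$ strictly between $P$ and $P'$ has $|\theta(P'')-\theta^0|=\rho/2$. It satisfies (17) by convexity of the divergence.

Otherwise $\lambda\cdot e=0$ for a unit tangent $e$ pointing along a side $\sigma$ through $\theta^0$. On $\sigma$ near $\theta^0$, the curvature of the side gives $\lambda\cdot z\ge c_P|z|^2$ for some $c_P>0$. The bracket in (15) is $O(|z|^3)$ by (14). Hence $G>0$ at all points of $\sigma\setminus\{\theta^0\}$ near $\theta^0$.

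For $P'$ near $P$, the gradient of the cross-entropy at $\theta(P')$ is close to $\lambda$ and is an inward normal of $\Theta$. This forces $\theta(P')\in\sigma$, so $I_->0$.

Finally, $P[e\cdot S]=0$ and (16) give an outcome $v$ in the support of $P$ with $e\cdot S(v)>0$. For $P''=(1-t)P+t\mathbf 1_v$, the cross-entropy has negative derivative at $\theta^0$ in direction $e$. Thus $\theta(P'')\ne\theta^0$, and (17) holds for small $t>0$. ∎

## 6 Discussion

On a finite sample space, the non-negativity proved in [1] survives uniformly, up to a vanishing error, exactly for the models satisfying the domination condition of Theorem 1. For all other models, a negative bias of fixed size persists somewhere however much data is available. A single hidden unit already makes it asymptotically as large as it can be. Smooth curvature with unique, non-degenerate interior projections has an effect of order only $1/D$, and Theorem 3 shows that this effect need not change the sign. Three limitations remain.

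**Wide RBMs.** The extremal value in Theorem 2 requires $M=o(N)$. For wider machines below the parameter count, Proposition 1 gives $V>0$ but not its order.

**Uniformity in the sample size.** The threshold on $D$ in Theorem 3 depends on $P$, and the model has a boundary. We do not know whether a curved model can give maximum likelihood a non-negative bias for all $P$ and all $D$ at once.

**Continuous sample spaces.** Our theorems do not cover these, although the mechanism of Theorem 1 is visible in the $\epsilon$-PCA model of [1]. For isotropic data in dimension $N$, all retained subspaces of rank $\rho N$ are tied, and $\bar Q$ is isotropic by rotation invariance. As $D\to\infty$, its precision tends to $\rho+(1-\rho)/\epsilon$. The data bias of the original model, before its e-flat reformulation, therefore tends to

$$-\tfrac N2\Big[\log\Big(\rho+\frac{1-\rho}{\epsilon}\Big)+(1-\rho)\log\epsilon\Big].$$

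This is negative for $0<\rho<1$ and $\epsilon\ne1$. A version of Theorem 1 for such non-compact families would decide whether any accurate learner can avoid a bias of this size.

## References

[1] G. Kim, Information-geometric decomposition of generalization error in unsupervised learning, arXiv:2604.12340 (2026).

[2] G. Kim, H. Lee, J. Jo and Y. Baek, Tradeoff of generalization error in unsupervised learning, *J. Stat. Mech.* (2023).

[3] T. Heskes, Bias/variance decompositions for likelihood-based estimators, *Neural Computation* 10 (1998).

[4] G. Brown and R. Ali, Bias/variance is not the same as approximation/estimation, *Trans. Mach. Learn. Res.* (2024).

[5] I. Csiszár and F. Matúš, Information projections revisited, *IEEE Trans. Inf. Theory* 49 (2003).

[6] H. H. Bauschke, M. S. Macklem and X. Wang, Chebyshev sets, Klee sets, and Chebyshev centers with respect to Bregman distances: recent results and open problems, arXiv:1003.3127.

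[7] W. S. Lee, P. L. Bartlett and R. C. Williamson, The importance of convexity in learning with squared loss, *IEEE Trans. Inf. Theory* 44 (1998).

[8] P. C. Kainen, V. Kůrková and A. Vogt, Approximation by neural networks is not continuous, *Neurocomputing* 29 (1999).

[9] Z. Chase, S. Moran and A. Yehudayoff, Stability and replicability in learning, *FOCS* (2023).

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[11] S. Amari and H. Nagaoka, *Methods of Information Geometry*, AMS (2000).

[12] H. White, Maximum likelihood estimation of misspecified models, *Econometrica* 50 (1982).

[13] C. J. Geyer, On the asymptotics of constrained M-estimation, *Ann. Statist.* 22 (1994).

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (2006).
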